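# Harmonic Replay: The Exact Cost of Matching Every Content-Blind Thinning of a Markov Replay Buffer

Claude

*Autonomous unpublished manuscript*

## Summary

A replay buffer that keeps one frame in $n$ can spend that budget on isolated transitions, short sequences, whole episodes, or a chain of $n$-step jumps. The best choice depends on the environment. This paper shows that, in Markov environments, one chain matches all of them. Its jumps have random length $\ell\le n$ with probability proportional to $1/\ell$. It stores $h_n=1+\frac12+\dots+\frac1n$ times as many frames, and for long episodes no smaller factor suffices.

## Contributions

1. We introduce Harmonic Replay. With Markov environments and behavior policies, it retains at least as much Kullback–Leibler and Fisher information as any rule that ignores the content of the frames and keeps each with probability at most $1/n$. A variant gives the Kullback–Leibler comparison for rules driven by stored transition scores.

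   **Context:** Endpoint Replay (Panahi et al., 2026) stores a chain with a fixed jump length. We change only the lengths.

2. We derive consequences for learners that see only the stored data. These cover weighted multi-step Sarsa with realizable values, emulation of arbitrary learners in finite MDPs given enough episodes, and high-confidence policy identification in a finite class of MDPs.

   **Context:** The statistical tools are classical. The comparison across all thinning rules is new, to our knowledge.

3. We prove that the factor $h_n$ is optimal as episodes grow long. Under partial observability, the same guarantee requires keeping almost every frame.

   **Context:** Both lower bounds use constructed worst-case environments.

## Abstract

Compressing a replay buffer requires deciding which frames to keep before knowing what will be learned from them. We study content-blind rules that keep each frame with probability at most $1/n$, with arbitrary dependence across time. We prove that every such rule can be refined into a chain in which each jump of length $\ell\le n$ occurs with probability exactly $1/(n\ell)$. One rule with these probabilities therefore retains at least as much Kullback–Leibler and Fisher information as every competitor, in every Markov environment and under every Markov behavior policy. We call it Harmonic Replay. It keeps a fraction $h_n/n$ of the frames, where $h_n$ is the harmonic number, and this cost is optimal as episodes grow long. The comparison allows arbitrary state spaces and stochastic dynamics. Without the Markov property, the same guarantee permits essentially no compression of long episodes.

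## 1 Introduction

Experience replay lets an agent learn from data long after collecting it (Lin, 1992; Mnih et al., 2015). Larger buffers often help (Fedus et al., 2020), but observations are expensive to store. Actions and rewards are cheap by comparison, so compression is mostly a question of which observations to keep.

Many answers have been proposed. Reservoir sampling keeps isolated transitions (Isele & Cosgun, 2018), recurrent agents keep sequences (Kapturowski et al., 2019), and cascades keep data of several ages (Kaplanis et al., 2020). Other methods score transitions by TD error, Bellman residual or leverage (Schaul et al., 2016; Shihab et al., 2026; Saxena & Scheinker, 2026). Panahi et al. (2026) keep every $n$th frame and sum the rewards in between, so that each bootstrap target is itself updated. Their Endpoint Replay performs well at tenfold to fiftyfold compression. It uses an expectile loss to offset stale actions inside a jump (see also Ghanem & Ghogho, 2026), and its optimality analysis assumes deterministic dynamics. These results leave open whether one way of thinning a buffer is good in every environment.

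In this paper we show that there is one, and we determine its cost. We compare thinning rules by the information they leave in the buffer, which bounds what any learner can obtain from it. Our main result is a coupling. Take any rule that ignores the content of the frames and keeps each with probability at most $1/n$. By adding frames, it can be turned into a chain with one fixed set of jump probabilities. For Markov data, information adds over jumps, so any chain with those probabilities matches every such rule at once. The construction multiplies storage by $h_n$, and we prove a matching lower bound for long episodes.

The closest statistical work studies randomly sampled Markov processes within a given parametric model (Aït-Sahalia & Mykland, 2003; Duffie & Glynn, 2004). The correlation gap also compares one random set against all sets with given marginals (Agrawal et al., 2012). Its constant-factor guarantee for submodular objectives does not apply here, because two frames can be informative together and useless apart. Our coupling combines the Feller coupling for permutation cycles (Arratia et al., 1992) with a randomized least-recently-used stack (Mattson et al., 1970). Its simplest case gives the known inequality $a_n\le\sum_{\ell\le n}a_\ell/\ell$ for subadditive sequences (Asian Pacific Mathematics Olympiad, 1999).

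## 2 Problem Formulation

An agent follows a Markov behavior policy in a Markov decision process (MDP) for $m$ steps. The dynamics and the policy may depend on time. State and action spaces are standard Borel, and early termination is an absorbing state. Let $r_t$ be the reward following $(s_t,a_t)$, let $\gamma\in(0,1]$, and let $G_t\doteq\sum_{i<t}\gamma^{i-1}r_i$. The *frames* are

$$X_t\doteq(s_t,a_t,G_t),\qquad 1\le t\le m.$$

We add a constant $X_0$ and the return $X_{m+1}\doteq G_{m+1}$, both stored for free. Then $X_0,\dots,X_{m+1}$ is a Markov chain.

A *rule* is a random set $C\subseteq\{1,\dots,m\}$ drawn independently of the episode. It has *rate* $\rho$ if $\Pr(t\in C)\le\rho$ for every $t$. Its *buffer* $X_C$ consists of $C$ and the values $X_t$ for $t\in C\cup\{0,m+1\}$. Consecutive elements $u<v$ of this set form a *jump*, and we write

$$w_C(u,v)\doteq\Pr\big((u,v)\text{ is a jump of }C\big).$$

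The difference $G_v-G_u$ gives the multi-step return of the jump. A method that stores only isolated transitions discards some of these returns, so our comparisons cover it as well. Reservoir sampling, sequence sampling and episode sampling are all rules. Endpoint Replay is a rule of rate $1/n$ when its first frame is uniform on $\{1,\dots,n\}$.

For two episode laws $P$ and $P'$, let $\mathrm{KL}_C(P,P')$ be the Kullback–Leibler divergence between the corresponding laws of $X_C$. For a parametric family, let $\mathcal I_C$ be the Fisher information matrix of $X_C$. Both add over independent episodes, which may use different behavior policies. We ask how many frames one rule must keep to match every rule of rate $1/n$ in every environment.

## 3 Harmonic Replay

We first explain why no single jump length suffices. We then describe the harmonic rule, its guarantees, and its implementation. Formal statements and proofs are in Appendix A.

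### 3.1 The single jump length issue

For each $L$, Appendix A.4 constructs an MDP in which every step flips a coin of unknown bias, and the optimal policy depends on that bias. A jump of length $\ell\le L$ reveals all $\ell$ flips. A longer jump reveals none.

When $L=1$, a chain of $n$-step jumps with $n\ge2$ contains no information about the optimal policy. No loss function can repair this. When $L=n$, the same chain retains almost everything, while keeping one whole episode in $n$ loses a factor of about $n$. Each intermediate $L$ favors its own jump length. A rule that does not know $L$ must serve all of these cases.

### 3.2 Harmonic jumps: refining every rule at once

The *harmonic rule* $H$ draws jump lengths independently, with

$$\Pr(\text{length}=\ell)=\frac{1}{\ell\,h_n},\qquad \ell=1,\dots,n,\qquad h_n\doteq\sum_{\ell=1}^n\frac1\ell .$$

Started in stationarity, it keeps each frame with probability $h_n/n$. Each interior jump of length $\ell\le n$ then has probability $1/(n\ell)$.

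**Refinement:** Every rule $C$ of rate $1/n$ is contained in a random set with exactly the jump probabilities of $H$ (**Theorem 1**). For stationary data, only the competitor's total number of frames matters, apart from the two boundary jumps (**Corollary 1**).

**Information:** For all Markov episode laws and all rules $C$ of rate $1/n$,

$$\mathrm{KL}_C(P,P')\le\mathrm{KL}_H(P,P').$$

In regular parametric families, also $\mathcal I_C\preceq\mathcal I_H$ (**Theorem 2**). The competitor may be designed with full knowledge of the environments.

**Value estimation:** Suppose a differentiable approximator can represent the behavior policy's action values. Under moment conditions, optimally weighted multi-step Sarsa on $H$ has sandwich covariance no larger than any weighting on $C$ (**Theorem 3**). This requires no parametric model of the dynamics, although the optimal weights depend on the environment.

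**Priorities:** Suppose a competitor selects frames using transition scores, such as rewards or TD errors under a fixed network, and both buffers store those scores. If it keeps frame $t$ with conditional probability at most $\rho_t$, a harmonic variant matches its Kullback–Leibler information. For priorities rounded up to a finite grid, the variant keeps frame $t$ with probability at most $\rho_t(1+\ln(1/\rho_t))$ (**Theorem 4**).

### 3.3 The Complete Harmonic Replay Algorithm

Endpoint Replay accumulates rewards until a jump has length $n$. Harmonic Replay instead draws a new target length after each stored frame (Appendix B). The result is still a chain, so every bootstrap pair starts another stored jump. A fraction $1/h_n$ of the jumps are ordinary one-step transitions, which have no stale intermediate actions.

To match all rules that keep 10%, 2% or 0.1% of the frames, Harmonic Replay keeps about 29%, 9% or 0.75%, respectively.

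## 4 The impact of the thinning rule in control

We give two consequences for control in stochastic environments. In both, the learner sees only the stored buffers.

**Emulating any learner:** Consider a finite MDP and a fixed behavior policy. From $(1+\eta)K$ harmonic episodes, one can stitch together $K$ buffers of any rule of rate $1/n$, without knowing the MDP or the policy. The total variation error decays exponentially in $K$ (**Theorem 5**). Any algorithm designed for the other rule can then be run unchanged.

**Identifying the optimal policy:** Consider a finite class of MDPs on arbitrary spaces, each with a unique optimal policy. A competing agent may adapt both its behavior policy, chosen from a finite set, and its rate-$1/n$ rule after every episode. Assume the relevant divergences are finite and the optimal policy is identifiable. As the permitted error probability tends to zero, an agent using only the harmonic rule needs no more episodes, to first order, in any environment of the class (**Theorem 6**).

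## 5 Lower Bounds for Universal Thinning

Call a rule $U$ *$\alpha$-universal* if $\mathrm{KL}_U\ge\alpha\,\mathrm{KL}_C$ for all pairs of Markov episode laws and all rules $C$ of rate $1/n$. Using $H$ with probability $\alpha\le1$, and otherwise keeping nothing, is $\alpha$-universal and stores $\alpha mh_n/n$ frames on average. **Theorem 7** shows that every $\alpha$-universal rule stores at least $\alpha(m-n)h_n/n$.

This settles the comparison at equal storage, shown in Table 1.

| Rule of rate $1/n$, with $n\ge2$ | Largest $\alpha$ as $m\to\infty$ |
|---|---|
| Fixed $n$-step jumps | $0$ |
| Independently kept frames | at most $1/n$ |
| Whole episodes | at most $1/n$ |
| Harmonic rule on a fraction $1/h_n$ of episodes | $1/h_n$ |
| Any rule | at most $1/h_n$ |

*Table 1: Worst-case information relative to the best rule of the same rate.*

The Markov property is essential. If frames may be partial observations, an $\alpha$-universal rule must keep $\alpha m-O(n\log(nm))$ frames (**Proposition 1**).

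## 6 Conclusion

For Markov data, a chain with harmonic jump lengths retains at least as much information as every content-blind rule of rate $1/n$. Its storage overhead $h_n$ is the smallest possible for long episodes. The chained structure of Endpoint Replay therefore suffices for this guarantee, provided its jump length varies.

Our results concern what a buffer makes it possible to learn. They do not show that a particular deep learning method extracts that information, and we report no experiments. They also do not cover rules that inspect frames beyond stored scores, or learning from frames before they are discarded.

#### Broader Impact Statement

This work is theoretical. Its guarantee can fail under partial observability, so the Markov assumption should be checked before discarding data that cannot be collected again.

# Supplementary Materials

## A Theory for harmonic thinning

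**Definition 1.** Let $\tilde H\subset\mathbb Z$ be the stationary renewal process with increment probabilities $1/(\ell h_n)$, $1\le\ell\le n$. The harmonic rule is $H\doteq\tilde H\cap\{1,\dots,m\}$.

The mean increment is $n/h_n$, so each integer lies in $\tilde H$ with probability $h_n/n$. Hence $t-\ell$ and $t$ are consecutive points with probability $1/(n\ell)$.

Write $\langle t\rangle\doteq\min\{\max\{t,0\},m+1\}$. Every jump of $H$ is the image under this map of exactly one pair of consecutive points. So, for $u<v$,

$$w_H(u,v)=\sum_{t=1}^{m+n}\sum_{\ell=1}^n\frac{\mathbb I\{\langle t-\ell\rangle=u,\ \langle t\rangle=v\}}{n\ell}.\tag{1}$$

### A.1 The refinement theorem

**Theorem 1.** *For every rule $C$ of rate $1/n$, there is a random set $B$ with $C\subseteq B\subseteq\{1,\dots,m\}$ and $w_B=w_H$. The pair $(C,B)$ is independent of the episode, and its law depends only on $n$, $m$ and the law of $C$.*

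*Proof.* By adding points at random, enlarge $C$ to a set $C^+\subseteq\{1,\dots,m+n\}$ with $\Pr(t\in C^+)=1/n$ for every $t$ in this range. We construct a *depth* $J_t$ and then an *age* $Y_t$.

**Step 1: the depth is uniform on $\{1,\dots,n\}$.** Draw $J_0$ uniformly and independently of $C^+$. Suppose $J_{t-1}$ has been constructed and is uniform. Suppressing the dependence on $t$, define

$$q_j\doteq\Pr(t\in C^+,\,J_{t-1}=j),\qquad e_j\doteq\sum_{i<j}q_i,\qquad f_j\doteq\sum_{i>j}q_i .$$

Both $\sum_iq_i$ and $\Pr(J_{t-1}=j)$ equal $1/n$. Therefore

$$\Pr(t\notin C^+,\,J_{t-1}=j)=\frac1n-q_j=e_j+f_j .$$

When $J_{t-1}=j$, make one of three moves, using fresh randomness.

- If $t\in C^+$, *reset*: set $J_t=1$.
- If $t\notin C^+$, *grow* with probability $f_j/(e_j+f_j)$: set $J_t=j+1$.
- Otherwise, *hold*: set $J_t=j$.

The case $t\notin C^+$ with $e_j+f_j=0$ has probability zero. The joint probabilities of depth $j$ and the three moves are $q_j$, $f_j$ and $e_j$. Since $f_n=0$, the depth never exceeds $n$. Since $e_1=0$, we have $\Pr(J_t=1)=\sum_iq_i=1/n$. For $j\ge2$,

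$$\Pr(J_t=j)=f_{j-1}+e_j=\sum_iq_i=\frac1n .$$

This completes the induction.

**Step 2: the age is conditionally uniform on $\{1,\dots,J_t\}$.** Condition on $C^+$ and on all depths and moves. Draw $Y_0$ uniformly from $\{1,\dots,J_0\}$. When $J_{t-1}=j$, set $Y_t=1$ in the following cases:

- on a reset, always;
- on a grow, with probability $1/(j+1)$, using a fresh coin;
- on a hold, exactly when $Y_{t-1}=j$.

In all other cases set $Y_t=Y_{t-1}+1$.

A reset gives the uniform law on $\{1\}$. A grow takes the uniform law on $\{1,\dots,j\}$ to the uniform law on $\{1,\dots,j+1\}$. A hold permutes $\{1,\dots,j\}$ cyclically. By induction, $Y_t$ is conditionally uniform on $\{1,\dots,J_t\}$.

**Step 3: the jump probabilities.** Let

$$\tilde B\doteq\{1-Y_0\}\cup\{1\le t\le m+n:Y_t=1\}.$$

This set contains $C^+$. It also contains a point of $\{m+1,\dots,m+n\}$, because $Y_{m+n}\le n$. For $1\le t\le m+n$, the points $t-\ell$ and $t$ are consecutive in $\tilde B$ exactly when $Y_{t-1}=\ell$ and $Y_t=1$. By Steps 1 and 2, for $\ell\le n$ this has probability

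$$\sum_{j\ge\ell}\frac{q_j}{j}+\sum_{j\ge\ell}\frac{f_j}{j(j+1)}+\frac{e_\ell}{\ell}.$$

The middle sum telescopes:

$$\sum_{j\ge\ell}\frac{f_j}{j(j+1)}=\sum_{i>\ell}q_i\sum_{j=\ell}^{i-1}\frac1{j(j+1)}=\sum_{i>\ell}q_i\Big(\frac1\ell-\frac1i\Big).$$

The total is therefore

$$\frac1\ell\Big(\sum_{i\ge\ell}q_i+e_\ell\Big)=\frac1{n\ell}.$$

Thus $B\doteq\tilde B\cap\{1,\dots,m\}$ has the jump probabilities (1). ∎

**Corollary 1.** *(a) Let $d(u,v)$ be real numbers with $d(u,x)\le d(u,v)+d(v,x)$ whenever $0\le u<v<x\le m+1$. Every rule $C$ of rate $1/n$ satisfies*

$$\sum_{u<v}w_C(u,v)\,d(u,v)\le\sum_{u<v}w_H(u,v)\,d(u,v).$$

*(b) Let $I$ be a finite, nonnegative, subadditive sequence. If positive integers satisfy $\ell_1+\dots+\ell_k=m$ with $k\le m/n$, then*

$$\sum_{i=1}^kI(\ell_i)\le m\sum_{\ell=1}^n\frac{I(\ell)}{n\ell}.$$

*Proof.* For (a), each jump of $C$ is a concatenation of jumps of $B$. Apply the triangle inequality and take expectations.

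For (b), repeat the pattern periodically and shift it uniformly modulo $m$. The result has rate $k/m\le1/n$. Apply (a) on $Rm$ frames with $d(u,v)=I(v-u)$. The left side is at least $(R-2)\sum_iI(\ell_i)$. The right side is $Rm\sum_\ell I(\ell)/(n\ell)+O(1)$. Divide by $R$ and let $R\to\infty$. ∎

### A.2 Ordering of the retained information

Call a parametric family *regular* if it is differentiable in quadratic mean with score $\zeta=\sum_{t=0}^m\zeta_t(X_t,X_{t+1})$, where each $\zeta_t$ is square integrable and $\mathbb E[\zeta_t\mid X_t]=0$.

**Theorem 2.** *Let $C$ have rate $1/n$. For any two Markov laws $P,P'$ of $X_0,\dots,X_{m+1}$, we have $\mathrm{KL}_C(P,P')\le\mathrm{KL}_H(P,P')$. In every regular family of Markov laws, $\mathcal I_C\preceq\mathcal I_H$.*

*Proof.* Define

$$d(u,v)\doteq\mathbb E_P\,\mathrm{KL}\big(P(X_v\in\cdot\mid X_u)\,\big\|\,P'(X_v\in\cdot\mid X_u)\big)\in[0,\infty].$$

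A Markov chain restricted to a fixed set of times is Markov. The law of a rule is the same under $P$ and $P'$. The chain rule therefore gives $\mathrm{KL}_C=\sum w_C(u,v)\,d(u,v)$, and likewise for $B$ and $H$. Since $C\subseteq B$, data processing and Theorem 1 give

$$\mathrm{KL}_C\le\mathrm{KL}_B=\mathrm{KL}_H.$$

Under differentiability in quadratic mean, the score of a statistic is the conditional expectation of the full score (van der Vaart, 1998, Section 25.5). For a fixed set $c$, the Markov property gives

$$\mathbb E[\zeta\mid X_c]=\sum_{\text{jumps }(u,v)\text{ of }c}\zeta_{uv},\qquad \zeta_{uv}\doteq\mathbb E\Big[\sum_{t=u}^{v-1}\zeta_t\,\Big|\,X_u,X_v\Big].$$

These terms are orthogonal because $\mathbb E[\zeta_{uv}\mid X_0,\dots,X_u]=0$. Hence $\mathcal I_C=\sum w_C(u,v)\,\mathbb E[\zeta_{uv}\zeta_{uv}^\top]$. Conditional Jensen gives $\mathcal I_C\preceq\mathcal I_B$, and Theorem 1 gives $\mathcal I_B=\mathcal I_H$. ∎

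Data processing also shows that this $d$ satisfies the triangle inequality. For stationary, time-homogeneous data, $d(u,v)$ depends only on $v-u$ on interior jumps. Corollary 1(b) then applies whenever these values are finite.

We next use the estimating-function view of TD learning (Godambe, 1985; Ueno et al., 2011). Let $Q_\theta$ be differentiable in $\theta$, with $Q_{\theta^*}$ equal to the behavior policy's action values. Define

$$M_t(\theta)\doteq G_t+\gamma^{t-1}Q_\theta(t,s_t,a_t),\qquad M_{m+1}\doteq G_{m+1}.$$

Then $M_t(\theta^*)$ is a martingale, and $\delta_{uv}\doteq M_v-M_u$ is a rescaled multi-step Sarsa error. *Weighted Sarsa* chooses vector weights $\psi_{uv}(s_u,a_u)$ and solves $\sum\psi_{uv}\delta_{uv}(\theta)=0$ over stored jumps with $u\ge1$. At $\theta^*$, put

$$b_{uv}\doteq\mathbb E[\nabla\delta_{uv}\mid X_u],\qquad\sigma_{uv}^2\doteq\mathbb E[\delta_{uv}^2\mid X_u].$$

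The *sandwich covariance* is $F^{-1}VF^{-\top}$, where

$$F\doteq\sum w_C(u,v)\,\mathbb E[\psi_{uv}b_{uv}^\top],\qquad V\doteq\sum w_C(u,v)\,\mathbb E[\sigma^2_{uv}\psi_{uv}\psi_{uv}^\top].$$

Under the usual conditions for estimating equations, this is the asymptotic covariance per episode.

**Theorem 3.** *Assume that $\delta_{uv}$ is square integrable, $\nabla\delta_{uv}$ is integrable, $b_{uv}=0$ wherever $\sigma_{uv}=0$, and $\mathbb E[\|b_{uv}\|^2/\sigma_{uv}^2]<\infty$, with $0/0=0$. Take any rule of rate $1/n$ and any weights with $V$ finite and $F$ invertible. Their sandwich covariance is at least that of the harmonic rule with weights $b_{uv}/\sigma_{uv}^2$, in the positive semidefinite order.*

*Proof.* Let $T_C\doteq\sum_{1\le u<v}w_C(u,v)\,\mathbb E[b_{uv}b_{uv}^\top/\sigma_{uv}^2]$. The block matrix $\left(\begin{smallmatrix}V&F\\F^\top&T_C\end{smallmatrix}\right)$ is the weighted Gram matrix of $(\sigma\psi,\,b/\sigma)$, so it is positive semidefinite. Since $F$ is invertible, so is $T_C$, and $F^{-1}VF^{-\top}\succeq T_C^{-1}$. The weights $b/\sigma^2$ on $H$ give $F=V=T_H$. It remains to prove $T_C\preceq T_H$.

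Fix a vector $z$ and let $\beta_{uv}\doteq z^\top b_{uv}$. Set $d(u,v)\doteq\mathbb E[\beta_{uv}^2/\sigma_{uv}^2]$ for $u\ge1$, and $d(0,v)\doteq0$. For $1\le u<v<x$, telescoping and the martingale property give

$$\beta_{ux}=\beta_{uv}+\mathbb E[\beta_{vx}\mid X_u],\qquad\sigma_{ux}^2=\sigma_{uv}^2+\mathbb E[\sigma_{vx}^2\mid X_u].$$

Let $\lambda=\beta_{ux}/\sigma_{ux}^2$, a function of $X_u$. Using $2\lambda\beta-\lambda^2\sigma^2\le\beta^2/\sigma^2$ on each piece,

$$\frac{\beta_{ux}^2}{\sigma_{ux}^2}=2\lambda\beta_{ux}-\lambda^2\sigma_{ux}^2\le\frac{\beta_{uv}^2}{\sigma_{uv}^2}+\mathbb E\Big[\frac{\beta_{vx}^2}{\sigma_{vx}^2}\,\Big|\,X_u\Big].$$

So $d$ satisfies the triangle inequality, which is trivial for $u=0$. Corollary 1(a) gives $z^\top T_Cz\le z^\top T_Hz$. ∎

For priorities, let each score $Z_t$ be a fixed function of $(X_t,X_{t+1})$, and let both buffers also store $Z=(Z_1,\dots,Z_m)$. A *score-driven rule* draws $C$ from a fixed conditional law given $Z$, using no other information about the episode.

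Fix an integer $N$ and priorities $\rho_t=k_t(Z)/N$ with $k_t\in\{0,\dots,N\}$. Give frame $t$ a block of $k_t$ consecutive *ticks*. The *prioritized harmonic rule* runs the harmonic rule with parameter $N$ on the ticks. It keeps a frame if any of its ticks is selected.

**Theorem 4.** *Given $Z$, the prioritized harmonic rule keeps frame $t$ with probability at most $\rho_t(1+\ln(1/\rho_t))$, read as $0$ when $\rho_t=0$. For any two Markov laws, its Kullback–Leibler information is at least that of every score-driven rule with $\Pr(t\in C\mid Z)\le\rho_t$ for all $t$.*

*Proof.* Counting from any fixed tick, the first selected tick is the $i$th with probability $\sum_{\ell=i}^N1/(N\ell)$. So a block of $k\ge1$ ticks is hit with probability

$$\sum_{\ell=1}^N\frac{\min\{k,\ell\}}{N\ell}=\frac kN(1+h_N-h_k)\le\frac kN\Big(1+\ln\frac Nk\Big).$$

Given $X_t$, the variables $(X_{<t},Z_{<t})$ are independent of $(X_{>t},Z_{\ge t})$. Conditioning each group on its own scores preserves this independence. Thus $X$ is Markov given $Z$, under both laws.

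By the chain rule, each buffer's divergence is the divergence of $Z$ plus an expected conditional divergence. The first term is shared, and we may assume it is finite. Now fix $Z$ and repeat frame $t$ exactly $k_t$ times. The resulting sequence is Markov. Whenever $t\in C$, select one of its ticks uniformly. This is a rule of rate $1/N$ on the ticks. Repeated copies of a frame add no information, so Theorem 2 compares the conditional divergences. Average over $Z$. ∎

### A.3 Consequences for control

The next proof uses queues of stored outcomes, as in Mandel et al. (2016).

**Theorem 5.** *Let $\mathcal S$ and $\mathcal A$ be finite, and let episodes be independent under one Markov behavior policy. Let $\mu$ be the smallest positive value of $\Pr(s_t=s,a_t=a)$. Fix a rule $C$ of rate $1/n$ and $\eta\in(0,1]$. There is a procedure, not depending on the MDP or the policy, that turns $K'\ge(1+\eta)K$ harmonic buffers into $K$ buffers. Their joint law is within total variation distance*

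$$2(m+1)\,n\,|\mathcal S||\mathcal A|\exp\Big(-\frac{\eta^2\mu K}{27n^2}\Big)$$

*of $K$ independent copies of $X_C$.*

*Proof.* The *type* of a jump is $(u,v,s_u,a_u)$, and its *outcome* is $(s_v,a_v,G_v-G_u)$. Omit states and actions at times $0$ and $m+1$, and put $G_0=0$. Given the past, the law of the outcome depends only on the type.

Queue the stored outcomes by type, in episode order. To simulate an episode, draw $(C,B)$ from Theorem 1. Follow the jumps of $B$, taking the next unused outcome of the required type each time, and report the frames in $C$. If a queue runs out, return arbitrary buffers.

For the analysis, give each type an independent infinite sequence of independent outcomes. Reading these sequences in order generates the harmonic data with the correct law. Reading the same sequences again from the start generates an ideal simulation, whose output has exactly the desired law. The real and ideal simulations agree unless demand exceeds supply for some type.

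Each type occurs at most once per episode. Since $w_B=w_H$, it has the same probability $p$ in both processes. Its demand is $\mathrm{Bin}(K,p)$ and its supply is $\mathrm{Bin}(K',p)$. By (1), $p\ge\mu/n^2$ whenever $p>0$.

Because $(1-\eta/3)(1+\eta)\ge1+\eta/3$, a shortage requires demand at least $(1+\eta/3)Kp$ or supply at most $(1-\eta/3)K'p$. By Chernoff's bounds, each event has probability at most $e^{-\eta^2Kp/27}$. A union bound over at most $(m+1)n|\mathcal S||\mathcal A|$ types completes the proof. ∎

Now let $\mathfrak M$ be a finite class of MDPs on common spaces. Each has a unique optimal policy, and these policies are not all equal. Let $\Pi$ be a finite set of Markov behavior policies.

Before each episode, an agent chooses a policy in $\Pi$ and a rule, using only its earlier choices and buffers. Rates are measured conditionally on this history. The agent is *$\delta$-correct* if, in every MDP of the class, it stops and outputs the optimal policy with probability at least $1-\delta$.

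Let $D^\pi(\mathcal M,\mathcal M')$ be the divergence of one harmonic buffer under policy $\pi$. Let $\mathrm{Alt}(\mathcal M)$ contain the MDPs whose optimal policy differs from that of $\mathcal M$, and define

$$\Gamma(\mathcal M)\doteq\max_{\nu\in\Delta(\Pi)}\ \min_{\mathcal M'\in\mathrm{Alt}(\mathcal M)}\ \sum_\pi\nu(\pi)D^\pi(\mathcal M,\mathcal M').$$

**Theorem 6.** *Assume all $D^\pi$ are finite and $\Gamma>0$ on $\mathfrak M$. As $\delta\to0$, every $\delta$-correct agent using rules of rate $1/n$ needs at least $(1-o(1))\ln(1/\delta)/\Gamma(\mathcal M)$ episodes in expectation, in every $\mathcal M\in\mathfrak M$. There are $\delta$-correct agents using only the harmonic rule that need at most $(1+o(1))\ln(1/\delta)/\Gamma(\mathcal M)$, in every $\mathcal M\in\mathfrak M$.*

*Proof.* We combine Theorem 2 with the method of Chernoff (1959). Write $\mathrm{kl}$ for the divergence between Bernoulli laws.

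**Lower bound.** Let $N_\pi$ count the episodes using $\pi$. We may assume these counts have finite means. For $\mathcal M'\in\mathrm{Alt}(\mathcal M)$, apply data processing to the event that the agent outputs the optimal policy of $\mathcal M$. The chain rule over episodes and Theorem 2 give

$$\mathrm{kl}(1-\delta,\delta)\le\sum_\pi\mathbb E_{\mathcal M}[N_\pi]\,D^\pi(\mathcal M,\mathcal M').$$

The minimum of the right side over $\mathcal M'$ is at most $\Gamma(\mathcal M)\sum_\pi\mathbb E_{\mathcal M}N_\pi$. The left side is $(1-o(1))\ln(1/\delta)$.

**Upper bound.** Fix $\epsilon>0$ and let $\Lambda=\ln(2/\delta)$. Repeat the following round on fresh data until it accepts.

1. Run each policy $\lceil\sqrt\Lambda\rceil$ times, and find a maximum likelihood model $\hat{\mathcal M}$.
2. Run $\lceil(1+\epsilon)\Lambda/\Gamma(\hat{\mathcal M})\rceil$ episodes, drawing policies independently from a maximizer $\nu$ for $\hat{\mathcal M}$.
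3. Accept the optimal policy of $\hat{\mathcal M}$ if, on the data from step 2, its log-likelihood exceeds that of every alternative by at least $\Lambda$.

By the law of large numbers, with probability tending to one, $\hat{\mathcal M}$ has the same harmonic buffer laws as $\mathcal M$ under all policies. It then has the same optimal policy, since $\Gamma(\mathcal M)>0$, and hence the same $\Gamma$. In that case each log-likelihood ratio in step 3 has independent, identically distributed increments with mean at least $\Gamma(\mathcal M)$. So the acceptance probability $a$ of a round tends to one.

A wrong acceptance requires a likelihood ratio of at least $e^\Lambda$ against the true model. By Markov's inequality, this has probability at most $e^{-\Lambda}$ per round. The total error is at most $e^{-\Lambda}/a\le\delta$ for small $\delta$.

Every round has length $O(\Lambda)$, so its expected length is $(1+\epsilon+o(1))\Lambda/\Gamma(\mathcal M)$. The expected total length is this quantity divided by $a$. Finally, let $\epsilon\to0$ sufficiently slowly. ∎

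### A.4 Optimality of the harmonic cost

**Theorem 7.** *Let $m>n$ and $\alpha\in(0,1]$. Suppose a rule $U$ satisfies $\mathrm{KL}_U\ge\alpha\,\mathrm{KL}_C$ for every rule $C$ of rate $1/n$ and every pair of finite MDPs under a common Markov behavior policy. Then*

$$\mathbb E|U|\ge\alpha\,(m-n)\,\frac{h_n}{n}.$$

*If $\alpha=1$ and $\mathbb E|U|\le mh_n/n$, then $U$ has $m/(n\ell)+O_n(1)$ interior jumps of each length $\ell\le n$ in expectation.*

*Proof.* **Step 1: the environments.** Fix $L\le n$. Let $\xi_1,\xi_2,\dots$ be independent Bernoulli$(p)$ bits, and let $\kappa_1,\kappa_2,\dots$ be independent uniform words in $\{0,1\}^L$. The state at time $t$ consists of $t$ and the words

$$W_{j,t}\doteq\kappa_j\oplus(\xi_j,\dots,\xi_{t-1},0,\dots,0),\qquad\max\{1,t-L\}\le j\le t .$$

This process is Markov. A transition drops word $t-L$ if present, adds $\xi_t$ modulo 2 to coordinate $t-j+1$ of each remaining word $j$, and appends $\kappa_{t+1}$.

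The behavior policy always takes a waiting action, which makes this transition with reward zero. Two other actions bet on $\xi_t$, pay one for a correct bet, and end the episode. Compare $p=1/2+\epsilon$ with $p'=1/2-\epsilon$, where $0<\epsilon<1/2$. The two MDPs have opposite optimal bets.

**Step 2: the information in a jump.** Take $1\le u<v\le m$.

If $v-u\le L$, word $u$ appears in both frames, and its two versions reveal $\xi_u,\dots,\xi_{v-1}$. These bits determine the changes to all other shared words. The new words are uniform and independent of them. So $d(u,v)=(v-u)\,\mathrm{kl}(p,p')$.

If $v-u>L$, every word at time $v$ has a key drawn after time $u$, so $d(u,v)=0$. Boundary jumps also carry no information, because the words of a single frame are uniform and the return is zero.

Let $N_\ell(C)$ be the expected number of interior jumps of length $\ell$, and let $c_L(C)\doteq\sum_{\ell\le L}\ell N_\ell(C)$. We have shown

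$$\mathrm{KL}_C=c_L(C)\,\mathrm{kl}(p,p').\tag{2}$$

**Step 3: the competitors.** With probability $L/n$, keep every $L$th frame from a uniform offset, and otherwise keep nothing. This rule has rate $1/n$ and $c_L=(m-L)L/n$. By (2),

$$c_L(U)\ge\alpha(m-n)\frac Ln\qquad\text{for every }L\le n.$$

Summation by parts gives

$$\mathbb E|U|\ge\sum_{\ell=1}^nN_\ell(U)=\sum_{L=1}^{n-1}\frac{c_L(U)}{L(L+1)}+\frac{c_n(U)}n\ge\frac{\alpha(m-n)}n\Big(\sum_{L=1}^{n-1}\frac1{L+1}+1\Big).$$

The bracket equals $h_n$.

For the second claim, the total slack in this display is at most $h_n$. Each $c_L(U)$ has coefficient at least $1/n^2$, so $0\le c_L(U)-(m-n)L/n\le n^2h_n$. Now use $N_\ell=(c_\ell-c_{\ell-1})/\ell$. ∎

Equation (2) also gives the first three rows of Table 1. Fixed $n$-step jumps have $c_1=0$, independently kept frames have $c_1=(m-1)/n^2$, and whole episodes have $c_n=(m-1)/n$.

**Proposition 1.** *Suppose frames may be observations of a finite hidden Markov model. If $\mathrm{KL}_U\ge\alpha\,\mathrm{KL}_C$ for all pairs of such models and all rules $C$ of rate $1/n$, where $\alpha\in(0,1]$, then*

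$$\mathbb E|U|\ge\alpha m-n\ln(nm)-1.$$

*Proof.* Color $\{1,\dots,m\}$ with $n$ colors, and first suppose every color is used. Draw one hidden Bernoulli$(p)$ bit $\xi$ per episode. Let the observations be uniform bits, conditioned on every color class having parity $\xi$. This is a finite hidden Markov model whose state holds the time, $\xi$ and the running parities.

A set that contains a whole class reveals $\xi$, and nothing else about $p$. Any other set sees uniform bits. Keeping a uniformly chosen class is a rule of rate $1/n$ that always reveals $\xi$. Therefore

$$\Pr(U\text{ contains a color class})\ge\alpha .$$

This inequality is trivial if some class is empty, so it holds for every coloring.

Average it over independent uniform colors. Given $U$, a particular class lies inside $U$ with probability $(1-1/n)^{m-|U|}$. With $k=n\ln(nm)$, a union bound gives

$$\alpha\le\Pr(|U|\ge m-k)+ne^{-k/n}=\Pr(|U|\ge m-k)+\frac1m .$$

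If $m\ge k$, then $\mathbb E|U|\ge(m-k)(\alpha-1/m)\ge\alpha m-k-1$. If $m<k$, the claimed bound is negative. ∎

## B Algorithm Specification

**Algorithm 1: Harmonic Replay, for one episode leaving the recency buffer**

1. Draw the first storage time $v\in\{1,\dots,n\}$ with $\Pr(v=k)=(h_n-h_{k-1})/n$, where $h_0=0$. Set $G\leftarrow0$.
2. For each departing transition $(s_t,a_t,r_t)$, $t=1,\dots,m$:
   - If $t=v$, store $(t,s_t,a_t,G)$. Then draw $\ell\in\{1,\dots,n\}$ with probability $1/(\ell h_n)$, and set $v\leftarrow t+\ell$.
   - Set $G\leftarrow G+\gamma^{t-1}r_t$.
3. Store the episode return $G$.

Consecutive records at times $u<v$ give the transition

$$\big(s_u,\ a_u,\ \gamma^{1-u}(G_v-G_u),\ \gamma^{v-u},\ s_v,\ a_v\big).$$

To avoid numerical underflow, an implementation can accumulate each jump's return directly, which stores the same information.
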